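# Hashing the Vector Space Model: The Distortion of Jaccard-Weighted Cosine Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor classifiers let each training entry vote with a weight that measures its similarity to the query. The Sparse Weighted Nearest-Neighbor Method of Aoshima, Kobayashi and Minami uses the weight $(\text{Jaccard}^\beta\times\text{cosine})^\alpha$. The Jaccard similarity is exactly the collision probability of a hash, whereas the cosine similarity on $\{0,1\}^d$ can be matched only within a factor $\Theta(\sqrt d)$. In this paper, we ask how well their product can be hashed. For $\alpha=\beta=1$, we show that the optimal factor is $\Theta(d^{1/3}/\log^{2/3}d)$, although the weight is a positive definite kernel. In addition, we determine the polynomial exponent for all $\alpha>0$ and $\beta\ge0$; it oscillates with $\beta$. Finally, we obtain the exact order, including logarithms, for asymmetric hashing with all parameters and for ordinary hashing whenever $\alpha(\beta+1)$ is an integer.

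## 1 Introduction

Many information retrieval systems answer a query by letting similar stored entries vote. Aoshima et al. (2018) showed that such a vote competes with trained models in extreme multi-label classification. Their weight is

$$W(\boldsymbol x,\boldsymbol x'):=\max\{\mathrm{Sim}(\boldsymbol x,\boldsymbol x'),0\}^\alpha,\qquad \mathrm{Sim}(\boldsymbol x,\boldsymbol x'):=J(\boldsymbol x,\boldsymbol x')^\beta\,\frac{\boldsymbol x^\top\boldsymbol x'}{\|\boldsymbol x\|_2\|\boldsymbol x'\|_2},$$

where $J$ is the Jaccard similarity of the supports. They proved that $\mathrm{Sim}$ is a kernel when $\beta$ is a non-negative integer.

A stronger property is to be the collision probability of a random hash. If $W$ had this property, the label counts in the bucket of a query would be an unbiased estimate of the weighted vote of the whole training set. Chierichetti et al. (2019) measure the failure of this property by the *distortion*, the least factor within which a collision probability can approximate the similarity.

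On binary vectors of dimension $d$, the Jaccard and cosine similarities have distortions $1$ and $\Theta(\sqrt d)$. Concatenating their hashes gives $O(\sqrt d)$ for the product. We know of no better earlier upper bound and of no earlier unbounded lower bound.

In this paper, we show that the distortion of the product is

$$\Theta\!\left(d^{1/3}/\log^{2/3}d\right),$$

and we find the exponent for every choice of the hyper-parameters. The obstruction is that a hash effectively tests an integer number of features. A single feature cannot reproduce the quadratic growth of the weight with the overlap. Two features make a short entry collide too rarely with a long one.

The remainder is organized as follows. Section 2 reviews earlier results. Section 3 gives the constructions, the lower bound and the theorems. Section 4 evaluates them at the hyper-parameters of Aoshima et al., and Section 5 concludes. The longer proofs are in Appendix A.

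## 2 Previous Works

In this section, we review what is known about similarities as collision probabilities.

MinHash (Broder, 1997) realizes the Jaccard similarity exactly. Charikar (2002) gave metric obstructions to exact realization. Chierichetti and Kumar (2015) showed that the transformations preserving it are the scaled probability generating functions. These results concern exact equality and do not determine how large the error must be.

Chierichetti et al. (2019) introduced distortion and found it for several classical set similarities. It tends to $2$ for the Sørensen–Dice and Braun-Blanquet similarities, and it is $\Theta(\sqrt d)$ for the cosine. The latter lower bound holds because the full set can collide with at most one of the $d$ singletons. After multiplication by $J$, the similarities of these pairs sum to $d^{-1/2}$, so that argument gives nothing.

Recently, Chierichetti et al. (2026) and Yang (2027) proved polynomial lower bounds for similarities of permutations. They use positive definiteness and factorization through the unit ball of a Hilbert space, respectively. Neither property can give a lower bound for $\mathrm{Sim}$ with integer $\beta$, because it is already a kernel with unit diagonal.

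Another line of work separates two similarity thresholds, for sets (Christiani and Pagh, 2017; Ahle and Knudsen, 2020) and with different hashes for queries and data (Shrivastava and Li, 2014). Those guarantees do not require the collision probability to follow the weight on every pair.

## 3 Method

In this section, we first formulate the problem. We then construct two kinds of filters and state an inequality that limits every hash. Finally, we combine these results and discuss their relationships to other methods.

### 3.1 Mathematical Formulation

Fix $\alpha>0$ and $\beta\ge0$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on these two numbers unless stated otherwise, and $\log$ is the natural logarithm.

We identify a binary vector with its support. For $2\le n\le d$, let $\mathcal X:=\{A\subseteq[d]:1\le|A|\le n\}$. Thus $n$ bounds the number of activated features, and

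$$W(A,B)=\left(\frac{|A\cap B|}{|A\cup B|}\right)^{\alpha\beta}\left(\frac{|A\cap B|}{\sqrt{|A||B|}}\right)^{\alpha}.$$

Consider the condition

$$W(A,B)/D\le P(A,B)\le W(A,B)\qquad\text{for all }A,B\in\mathcal X.\tag{1}$$

We define three distortions as the infimum of $D$ in (1) over three classes of $P$:

- $D_{\rm sym}(d,n)$, where $P(A,B)=\mathbb P[h(A)=h(B)]$ for a random map $h$;
- $D_{\rm asym}(d,n)$, where $P(A,B)=\mathbb P[h(A)=h'(B)]$ for a random pair of maps $(h,h')$;
- $D_{\rm ker}(d,n)$, where $P$ is a positive definite kernel, that is, a positive semidefinite matrix.

The last two are at most $D_{\rm sym}(d,n)$.

Let

$$m:=\alpha(\beta+1),\qquad s:=\alpha(\beta+\tfrac12),\qquad w(a,b):=a^{s-m}b^{-s}.$$

Note that $m/2\le s<m$. Write $\mathcal X_a:=\{A\in\mathcal X:a\le|A|<2a\}$. For $a\le b$, $A\in\mathcal X_a$ and $B\in\mathcal X_b$, we have $b\le|A\cup B|<4b$. Hence,

$$W(A,B)\asymp i^m\,w(a,b),\qquad i:=|A\cap B|.\tag{2}$$

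Throughout, $i$ is the size of the intersection of the pair under discussion.

The answer is expressed through the non-empty set of positive integers $\mathcal K:=\{k\in\mathbb Z:s<k<m+1\}$. For $k\in\mathcal K$, define

$$x_k:=\begin{cases}0&k=1,\\[2pt] \dfrac{k-s}{m+1-s}&k\ge2,\end{cases}\qquad \rho_k:=(k-s)(1-x_k),\qquad \Delta_{k,\ell}(n):=\left(\frac{n^{k-s}}{\log^\ell n}\right)^{1-x_k}.$$

Finally, let $\rho:=\max_{k\in\mathcal K}\rho_k>0$.

### 3.2 Hashing with Filters

A *filter system* on a finite set $\mathcal V$ is a finitely supported finite measure $\Lambda$ on functions $\phi:\mathcal V\to[0,1]$. Its *load* and its *kernel* are

$$L(v):=\int\phi(v)\,d\Lambda,\qquad K(v,v'):=\int\phi(v)\phi(v')\,d\Lambda.$$

**Lemma 1 (Filters to Hashes).** *If $L\le1$, there is a random map $h$ with $e^{-2}K(v,v')\le\mathbb P[h(v)=h(v')]\le K(v,v')$ for all $v\ne v'$.*

*Proof.* Draw filters from a Poisson process of intensity $\Lambda$. Each drawn filter $\phi$ accepts each $v$ independently with probability $\phi(v)$. If exactly one draw accepts $v$, let $h(v)$ be that draw. Otherwise, give $v$ a private value.

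The numbers of draws accepting both $v$ and $v'$, only $v$, and only $v'$ are independent Poisson variables. Their means are $K$, $L(v)-K$ and $L(v')-K$, where $K=K(v,v')$. A collision occurs exactly when these numbers are $1,0,0$. This has probability $Ke^{-(L(v)+L(v')-K)}$. ∎

In the symmetric model, we take $\mathcal V=\mathcal X$. In the asymmetric model, we take $\mathcal V=\mathcal X\times\{0,1\}$ and write $K(A,B)$ for $K((A,0),(B,1))$. A system is *admissible* if $L\lesssim1$ and $K(A,B)\lesssim W(A,B)$ for all $A,B$. A symmetric admissible system yields an asymmetric one by using each filter on both copies of $\mathcal X$.

A *cell* is a triple of powers of two $1\le t\le a\le b\le n$. It consists of the pairs $(A,B)$ and $(B,A)$ with $A\in\mathcal X_a$, $B\in\mathcal X_b$ and $t\le i<2t$. Every intersecting pair lies in a cell. A cell *has cost $H$* if some admissible system satisfies $K\gtrsim W/H$ on it.

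Suppose that each cell has cost $H(t,a,b)$. Add the corresponding systems with weights $H/\sum H$, multiply by a small constant, and apply Lemma 1. In either model, this gives

$$D\lesssim\sum_{t,a,b}H(t,a,b).\tag{3}$$

### 3.3 Tuple Filters and Bundle Filters

For a cell and an integer $k\ge1$, let

$$U_k:=t^{m-k},\qquad V_k:=(t/a)^{m-s}(b/t)^{k-s}.$$

By (2), for any $G>0$, the following holds on the cell:

$$\frac{W}{t^k\min\{w(a,b),\,Gb^{-k}\}}\asymp\max\{U_k,\,V_k/G\}.\tag{4}$$

The first construction tests whether a set contains $k$ given features.

**Lemma 2 (Tuple Filters).** *If $1\le k\le\min\{t,\lceil m\rceil\}$, the cell has cost $\max\{U_k,V_k\}$ in both models.*

As an example, let $\alpha=\beta=1$, $t=a$ and $b\asymp d$. Testing one feature costs $a$, and testing two costs $\sqrt{d/a}$. The smaller cost is largest at $a=d^{1/3}$.

The second construction replaces $\ell$ of the $k$ features by short lists, which we call bundles. The large set must contain a whole bundle, whereas the small set only needs to meet it. Each bundle gains a factor $\gamma(b):=\log d/\log(2d/b)$.

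**Lemma 3 (Bundle Filters).** *Let $n=d$ and $k\in\mathcal K$. In the asymmetric model, let $\ell=k$. In the symmetric model, let $\ell=k-1$, and assume that $k\ge2$, $\rho_k=\rho$ and $m$ is an integer. Then there is $\delta>0$ such that, for all large $d$, every cell with*

$$a\le d^{\,x_k+\delta},\qquad b\ge d^{\,1-\delta^2}\tag{5}$$

*has cost $\max\{U_k,\,V_k/\gamma(b)^\ell\}$.*

### 3.4 A Limit on All Hashes

For positive integers $a$ and $q$, take the ground set $[a]\times[q]\times\{\pm1\}$. Choose $\omega=((u_j,\sigma_j))_{j=1}^a\in([q]\times\{\pm1\})^a$ and $z\in\{\pm1\}^{[a]\times[q]}$ uniformly and independently. Define

$$A:=\{(j,u_j,\sigma_j):j\in[a]\},\qquad B:=\{(j,u,z_{ju}):j\in[a],\,u\in[q]\}.$$

Then $|A|=a$, $|B|=aq$, and $|A\cap B|$ is binomial with parameters $a$ and $1/2$. For a random pair of maps $(h,h')$ independent of $(\omega,z)$, let

$$\bar p:=\mathbb P[h(A)=h'(B)],\qquad p(i):=\mathbb P\bigl[h(A)=h'(B)\bigm||A\cap B|=i\bigr].$$

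We put $p(i):=0$ for $i>a$.

**Lemma 4 (Interpolation Bound).** *For each integer $k\ge1$ there is $C_k$ such that, whenever $q\ge(2^{12}k\log_2(2a))^{k+1}$,*

$$\bar p\le C_k\left(a^{k-1}\max_{0\le i<k}p(i)+\frac{\log^kq}{q^k}\right).$$

*If, almost surely, $h$ gives different values to any two disjoint sets, then $\log^kq$ can be replaced by $\log^{k-1}q$.*

Thus a collision probability can outgrow degree $k-1$ in the overlap only if it is about as small as that of a test of $k$ features.

### 3.5 The Distortion

Lemmas 2 and 4 give the exponent, which depends on the sparsity and not on the ambient dimension.

**Theorem 1 (Distortion Exponent).** *For all $\alpha>0$, $\beta\ge0$ and $2\le n\le d$,*

$$\frac{n^\rho}{\log^{m+1}n}\lesssim D_{\rm asym}(d,n)\le D_{\rm sym}(d,n)\lesssim n^\rho.$$

On the set of all non-zero binary vectors, Lemma 3 also gives the logarithms.

**Theorem 2 (Exact Order).** *For all $\alpha>0$, $\beta\ge0$ and $d\ge2$,*

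$$D_{\rm asym}(d,d)\asymp\max_{k\in\mathcal K}\Delta_{k,k}(d),\qquad D_{\rm sym}(d,d)\gtrsim\max_{k\in\mathcal K}\Delta_{k,k-1}(d).$$

*The second bound is tight up to a constant if $\alpha(\beta+1)$ is an integer. In particular, $D_{\rm sym}(d,d)\asymp d^{1/3}/\log^{2/3}d$ for $\alpha=\beta=1$.*

For comparison, we determine how much distortion is forced by positive definiteness alone.

**Proposition 1 (Distance to Kernels).** *Let $m\ge1$ and $\theta:=m-\lfloor m\rfloor$. Then $D_{\rm ker}(d,n)\asymp n^{\theta(1-\theta)}$. If $\theta=0$, then $W$ itself is a kernel on $\mathcal X$.*

For $\alpha=1$, this is a quantitative converse to Lemma 1 of Aoshima et al. (2018): for non-integer $\beta$, $\mathrm{Sim}$ is polynomially far from every kernel.

Both theorems extend to vectors whose non-zero entries lie in a fixed interval $[1,M]$. Passing to supports changes $W$ by a factor between $M^{-2\alpha}$ and $M^{2\alpha}$. It therefore suffices to hash the support with probability $M^{-2\alpha}$ and to use private values otherwise. The lower bounds are inherited from the binary vectors.

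### 3.6 Relationships to Other Methods

First, the passage from filters to hashes is standard (see Christiani, 2017), and Lemma 1 is a variant of it. Tests of feature tuples underlie the method of Christiani and Pagh (2017). Ahle and Knudsen (2020) use different acceptance thresholds for the two sets of a pair.

Second, Motwani et al. (2007) applied hypercontractivity to hashing, and O'Donnell et al. (2014) expanded collision probabilities in a noise parameter. Yang (2027) combines low-degree approximation with finite differences. Lemma 4 uses ideas of the same kinds. Its error term scales with $\bar p$ itself, which is possible because the buckets are disjoint. This is how it can separate hashes from general kernels.

Finally, the improvement by one logarithm in Lemma 4 uses the fact that an intersecting family is nearly covered by a few points. This principle is due to Dinur and Friedgut (2009), and we use the version of Kupavskii and Zakharov (2024).

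## 4 Examples

In this section, we evaluate the theorems. Table 1 covers all the settings with $\alpha>0$ tried by Aoshima et al. (2018). They selected $(1,1)$ on three of their six datasets and $(2,1)$ on two.

**Table 1.** Distortion on all non-zero binary vectors of dimension $d$, up to constant factors.

| $(\alpha,\beta)$ | $\mathcal K$ | Symmetric | Asymmetric |
|---|---|---|---|
| $(1/2,0)$ | $\{1\}$ | $d^{3/4}$ | $d^{3/4}/\log d$ |
| $(1,0)$ | $\{1\}$ | $d^{1/2}$ | $d^{1/2}/\log d$ |
| $(1,1)$ | $\{2\}$ | $d^{1/3}/\log^{2/3}d$ | $d^{1/3}/\log^{4/3}d$ |
| $(2,0)$ | $\{2\}$ | $d^{1/2}/\log^{1/2}d$ | $d^{1/2}/\log d$ |
| $(2,1)$ | $\{4\}$ | $d^{1/2}/\log^{3/2}d$ | $d^{1/2}/\log^{2}d$ |

The symmetric upper bound in the first row comes from Theorem 1. The symmetric entry in the second row is the result of Chierichetti et al. (2019).

Giving more weight to the hashable Jaccard factor does not always help. For $\alpha=1$ and $\beta\ge1/2$,

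$$\rho=\max\left\{y-\tfrac23y^2:\ 0<y<\tfrac32,\ \ y+\beta+\tfrac12\in\mathbb Z\right\}.$$

This function of $\beta$ has period one. It equals $1/3$ at the integers. Its maximum is $3/8$, at $\beta=3/4,7/4,\ldots$, and its minimum is $5/24$, at $\beta=5/4,9/4,\ldots$. Thus $\beta=5/4$, which does not give a kernel, can be hashed polynomially better than every integer $\beta$.

## 5 Conclusion

In this paper, we determined the distortion exponent of the weight of the Sparse Weighted Nearest-Neighbor Method for all $\alpha>0$ and $\beta\ge0$. On all binary vectors, we also found the exact order for asymmetric hashing, and for symmetric hashing when $\alpha(\beta+1)$ is an integer.

For the other symmetric cases, and for $d$ much larger than $n$, our bounds can differ by a power of the logarithm. Furthermore, our results concern collision probabilities. They do not bound the query time of other data structures, and we have not optimized the evaluation time of the hashes. These problems remain for future work.

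## A Proofs

### Proof of Lemma 2

Let $\kappa(a,b):=\min\{w(a,b),b^{-k}\}$ and $g:=\kappa(a,b)/\kappa(a,a)\le1$. For each $k$-subset $T\subseteq[d]$, take a filter of mass $\kappa(a,a)$. It equals $\mathbf 1[T\subseteq A]$ on $\mathcal X_a$, equals $g\,\mathbf 1[T\subseteq B]$ on $\mathcal X_b$, and vanishes elsewhere. If $a=b$, then $g=1$ and the two rules agree.

The loads are at most $\kappa(a,a)(2a)^k\le2^k$ on $\mathcal X_a$ and $\kappa(a,b)(2b)^k\le2^k$ on $\mathcal X_b$.

On $\mathcal X_a\times\mathcal X_b$, the kernel is $\binom ik\kappa(a,b)$. If $k\le m$, this is at most $i^mw(a,b)$. If $k>m$, then $i<2a$ gives

$$i^kb^{-k}\lesssim i^ma^{k-m}b^{-k}=i^m\,w(a,b)\,(a/b)^{k-s}.\tag{6}$$

In both cases, $K\lesssim W$. The same calculation with $b=a$ covers $\mathcal X_a\times\mathcal X_a$.

On $\mathcal X_b\times\mathcal X_b$, the kernel is $\binom ik\kappa(a,b)^2/\kappa(a,a)$. By the same calculation at scale $b$, it suffices to show that $\kappa(a,b)^2\le\kappa(a,a)\kappa(b,b)$. For $k\le m$, this follows from $w(a,b)^2=(ab)^{-m}(a/b)^{2s-m}\le(ab)^{-m}$. For $k>m$, it follows from $b^{-2k}\le(ab)^{-k}$.

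Hence, the system is admissible. On the cell, $i\ge t\ge k$, so $K\asymp t^k\kappa(a,b)$. The statement follows from (4). ∎

### Proof of Lemma 3

Write $x:=x_k$. Take $\delta$ small enough that $x+3\delta<1$ and $1/(2\delta)\ge m+1$; one more restriction is added below. Let

$$r:=\lfloor\delta\gamma(b)\rfloor,\qquad N:=\ell r+k-\ell.$$

For large $d$, (5) gives $\log(2d/b)\le2\delta^2\log d$. Therefore,

$$m\le r\le\log d,\qquad r\asymp\gamma(b),\qquad r\le N\le kr,\qquad (d/b)^N\le d^{k\delta},\qquad a/b\le d^{-\delta}.$$

In particular, $2ra\le b$, and $\mathcal X_a$ and $\mathcal X_b$ are disjoint.

*Construction.* Draw $k$ lists of independent uniform elements of $[d]$. Of these, $\ell$ have length $r$ and the others have length one, so there are $N$ entries in total. Define

$$\phi(A):=\mathbf 1[\text{every list has an entry in }A]\quad(A\in\mathcal X_a),$$

$$\phi(B):=(b/|B|)^N\,\mathbf 1[\text{all entries lie in }B]\quad(B\in\mathcal X_b),$$

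and let $\phi$ vanish elsewhere. Let $\Lambda$ be the law of $\phi$ multiplied by $\zeta(d/b)^N$, where $\zeta:=\min\{1,w(a,b)b^kr^{-\ell}\}$.

The load of $B$ is $\zeta\le1$. The load of $A$ is at most $d^{k\delta}(2ra/d)^k\le(2rd^{-\delta})^k\le1$.

*Pairs of different scales.* Conditionally on lying in $B$, the entries are independent and uniform in $B$. Since $ri\le|B|$,

$$K(A,B)=\zeta\left(\frac i{|B|}\right)^{k-\ell}\left(1-\Bigl(1-\frac i{|B|}\Bigr)^r\right)^\ell\asymp i^k\min\{w(a,b),\,r^\ell b^{-k}\}.$$

This is $\lesssim W$ if $k\le m$. If $k>m$, the same conclusion follows from (6) and $r^\ell(a/b)^{k-s}\lesssim1$. By (4), the system gives the stated cost once it is known to be admissible.

In the asymmetric model, apply the first rule on $\mathcal X_a\times\{0\}$ and the second on $\mathcal X_b\times\{1\}$. Add a copy of the system with the sides exchanged. All other pairs $(A,B)$ have $K(A,B)=0$, so this case is complete.

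*Pairs of the same scale.* Now consider the symmetric model. For $B,B'\in\mathcal X_b$,

$$K(B,B')\le(d/b)^N(b/|B|)^N(i/d)^N=(i/|B|)^N\le(i/|B|)^m\lesssim W(B,B').$$

Let $A,A'\in\mathcal X_a$. The list of length one meets both sets with probability $i/d$. Each other list does so with probability at most $ri/d+(2ra/d)^2$. Since $m$ is an integer, we have $k\le m$. Hence,

$$K(A,A')\lesssim d^{k\delta}r^{2k}\,i^m\left(d^{-k}+d^{-1}(a/d)^{2(k-1)}\right).$$

We need this to be $\lesssim i^ma^{-m}$. Since $a\le d^{x+\delta}$, this holds for sufficiently small $\delta$ provided that

$$mx<k\qquad\text{and}\qquad mx<1+2(k-1)(1-x).\tag{7}$$

To verify (7), put $u:=k-s\in(0,k)$ and $v:=m+1-k\ge1$. Then $x=u/(u+v)$ and $\rho_k=uv/(u+v)$. If $u>v+1$, then $k-1\in\mathcal K$ and $\rho_{k-1}\ge(u-1)(v+1)/(u+v)>\rho_k$, contrary to the assumption. Thus $u\le v+1$.

The first inequality of (7) is equivalent to $uv-u<kv$, which follows from $u<k$. The second is equivalent to $uv-u-v<(k-1)(2v-u)$. It follows from

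$$(k-1)(2v-u)\ge(k-1)(v-1)\ge(u-1)(v-1)=uv-u-v+1.\qquad∎$$

### Proof of Lemma 4

In this proof, the constants depend only on $k$. Put $\varepsilon:=1/\log q$ and $R:=\sqrt{\varepsilon q}$. The assumption on $q$ gives $\varepsilon\le1/4$ and $R\ge2$.

For each hash value $\xi$, let $F_\xi:=\{\omega:h(A)=\xi\}$ and $G_\xi:=\{z:h'(B)=\xi\}$. Denote their indicators by $f_\xi,g_\xi$ and their uniform measures by $\nu_\xi,\mu_\xi$. The collision event is $E=\bigcup_\xi F_\xi\times G_\xi$, and

$$\sum_\xi\nu_\xi\le1,\qquad\sum_\xi\mu_\xi\le1,\qquad\bar p=\mathbb E\sum_\xi\nu_\xi\mu_\xi.$$

Steps 1–3 use only that the $F_\xi$ are pairwise disjoint and that the $G_\xi$ are pairwise disjoint.

*Step 1: a generating polynomial.* Define

$$\Phi(\lambda):=\sum_{i=0}^a\binom ai\lambda^i(1-\lambda)^{a-i}p(i)=\sum_{r=0}^ac_r(2\lambda-1)^r.$$

Then $\Phi(1/2)=\bar p$. Differentiation gives

$$\Phi^{(r)}(0)=a(a-1)\cdots(a-r+1)\sum_{i=0}^r(-1)^{r-i}\binom rip(i),$$

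and hence

$$|\Phi^{(r)}(0)|\le(2a)^r\max_{i\le r}p(i).\tag{8}$$

The signs $y_j:=\sigma_jz_{ju_j}$ are independent and uniform, and $|A\cap B|$ is the number of positive ones. Therefore,

$$\Phi(\lambda)=\mathbb E\Bigl[\mathbf 1_E\prod_{j=1}^a\bigl(1+(2\lambda-1)y_j\bigr)\Bigr].$$

Let $\psi_{ju}(\omega):=\sqrt q\,\sigma_j\mathbf 1[u_j=u]$, so that $y_j=q^{-1/2}\sum_u\psi_{ju}z_{ju}$. Let $T$ range over the subsets of $[a]\times[q]$ having at most one point in each row. The products $\psi_T:=\prod_{(j,u)\in T}\psi_{ju}$ are orthonormal. Writing $\hat g(T):=\mathbb E_z[g(z)\prod_{(j,u)\in T}z_{ju}]$ and expanding the product, we obtain

$$c_r=q^{-r/2}\,\mathbb E\sum_\xi\sum_{|T|=r}\langle f_\xi,\psi_T\rangle\,\hat g_\xi(T).$$

*Step 2: its coefficients.* The hypercontractive inequality (Bonami, 1970) states that every real function $g$ on the uniform cube satisfies $\sum_T\varepsilon^{|T|}\hat g(T)^2\le\|g\|_{1+\varepsilon}^2$. Together with the Cauchy–Schwarz and Bessel inequalities, it gives

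$$\sum_T\varepsilon^{|T|/2}\,|\langle f_\xi,\psi_T\rangle\,\hat g_\xi(T)|\le\eta\,\nu_\xi^{1/2}\mu_\xi^{1-\varepsilon}\tag{9}$$

with $\eta=1$. Here we used $1/(1+\varepsilon)\ge1-\varepsilon$. We keep the factor $\eta$ for Step 4.

Since $\nu^{1/2}\mu^{1-\varepsilon}=(\nu\mu)^{1/2-\varepsilon}\nu^\varepsilon\mu^{1/2}$, Hölder's inequality for $\mathbb E\sum_\xi$ yields

$$\sum_r|c_r|R^r\le\eta\,\bar p^{\,1/2-\varepsilon}.$$

As $R\ge2$, it follows that, for $\lambda\in[0,1]$,

$$|\Phi^{(k)}(\lambda)|\le2^k\sum_{r\ge k}r^k|c_r|\lesssim\eta R^{-k}\,\bar p^{\,1/2-\varepsilon}.$$

*Step 3: Taylor expansion.* The statement is immediate if $\bar p\le q^{-k}$. Otherwise, $\bar p^{\,-\varepsilon}\le e^k$. Taylor's theorem at $0$ and (8) then give

$$\bar p=\Phi(1/2)\lesssim a^{k-1}\max_{i<k}p(i)+\eta R^{-k}\sqrt{\bar p}.$$

An inequality $\bar p\le X+Y\sqrt{\bar p}$ implies $\bar p\le2X+Y^2$. Thus, in either case,

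$$\bar p\lesssim a^{k-1}\max_{i<k}p(i)+\frac{1+\eta^2\log^kq}{q^k}.\tag{10}$$

This proves the first statement.

*Step 4: stars.* Call $F_\xi$ a *star* if all its members have one fixed value $\omega_{j_0}=(u_0,\sigma_0)$ in some coordinate $j_0$. We show that (9) then holds with $\eta=2\sqrt\varepsilon$.

Omit $\xi$ and write $f=\mathbf 1[\omega_{j_0}=(u_0,\sigma_0)]f'$. Here $f'$ depends on the other coordinates, and $\|f'\|_2^2=2q\nu$. If $T$ misses row $j_0$, then

$$\langle f,\psi_T\rangle=\frac{\langle f',\psi_T\rangle}{2q},\qquad\langle f,\psi_{T\cup\{(j_0,u_0)\}}\rangle=\frac{\sigma_0\langle f',\psi_T\rangle}{2\sqrt q}.$$

All other coefficients vanish. The squares of the first kind sum to at most $\nu/(2q)$, and those of the second kind to at most $\nu/2$.

Apply the argument for (9) to $g$ for the first kind. For the second kind, apply it to $z_{j_0u_0}g$, which has the same norms as $g$; the additional point of $T$ contributes a factor $\sqrt\varepsilon$. The total is at most $(q^{-1/2}+\sqrt\varepsilon)\nu^{1/2}\mu^{1-\varepsilon}$, and $q^{-1/2}\le\sqrt\varepsilon$.

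*Step 5: reduction to stars.* A family of sets is *intersecting* if any two members, not necessarily distinct, meet. It is *$r_0$-spread* if every set $X$ is contained in at most a fraction $r_0^{-|X|}$ of its members. We use the following result (Kupavskii and Zakharov, 2024; Lemma 10 and Theorem 11 of the arXiv version, with $t=1$).

> Let $\mathcal A$ be a family of $a$-element sets such that $\{A\setminus X:X\subseteq A\in\mathcal A\}$ is $r_0$-spread whenever $|X|\le k$. Let $\tau\ge1$, $r_0\ge2\tau k$ and $r_0>2^{12}\tau\log_2(2a)$. For every intersecting $F\subseteq\mathcal A$, there is an intersecting family $\mathcal S$ of sets of size at most $k$ such that all but at most $\tau^{-k-1}|\mathcal A|$ members of $F$ contain a member of $\mathcal S$.

The family of all possible sets $A$ satisfies these assumptions with $r_0=2q$ and $\tau=q^{k/(k+1)}$. Under the additional hypothesis of the lemma, each $F_\xi$ is intersecting.

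If the resulting $\mathcal S$ is empty, then $\nu_\xi\le q^{-k}$. Otherwise, fix one member of $\mathcal S$. All of $F_\xi$, apart from measure at most $q^{-k}$, meets this set of at most $k$ points. In both cases, there is a possibly empty star $F_\xi^*\subseteq F_\xi$ whose measure satisfies $\nu_\xi\le k\nu_\xi^*+q^{-k}$.

Define $\bar p^*$ and $p^*(i)$ from the event $\bigcup_\xi F_\xi^*\times G_\xi$. Then $p^*(i)\le p(i)$ and $\bar p\le k\bar p^*+q^{-k}$. By Step 4, (10) applies to this event with $\eta^2=4/\log q$. This proves the second statement. ∎

### Proof of Theorems 1 and 2

*Lower bounds.* Since $D\ge1$, we may assume that $n$ is large. Suppose that (1) holds, and fix $k\in\mathcal K$. Let $\ell=k$ in the asymmetric model and $\ell=k-1$ in the symmetric model. In the latter, disjoint sets almost surely do not collide, because their weight is zero.

Put $Z:=n^{k-s}/\log^\ell n$. Choose

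$$a:=\begin{cases}1&k=1,\\ \lceil Z^{1/(m+1-s)}\rceil&k\ge2,\end{cases}\qquad q:=\left\lfloor\frac n{2a}\right\rfloor.$$

Then $q\ge n^{(1-x_k)/2}$, so Lemma 4 applies. Its ground set has at most $n$ points, so we may regard $A$ and $B$ as members of $\mathcal X$.

By (2), $W(A,B)\asymp(i/a)^mq^{-s}$. Since $i\ge a/2$ with probability at least $1/2$, we have $\bar p\gtrsim q^{-s}/D$. Furthermore, $p(0)=0$, and $p(i)\lesssim a^{-m}q^{-s}$ for $i<k$. Lemma 4 gives

$$\frac1D\lesssim\mathbf 1[k\ge2]\,a^{k-1-m}+q^{s-k}\log^\ell q\lesssim\mathbf 1[k\ge2]\,a^{k-1-m}+\frac{a^{k-s}}Z\lesssim Z^{x_k-1}.$$

Thus $D\gtrsim\Delta_{k,\ell}(n)$. This proves the lower bounds of both theorems.

*The cost of a cell.* For Theorem 1, we use only Lemma 2. For Theorem 2, we may assume that $n=d$ is large, since Theorem 1 covers bounded $d$. We then also use Lemma 3 for every $k$ satisfying its assumptions.

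Let $\tilde V_k:=V_k/\gamma(b)^\ell$ when Lemma 3 is used for $k$ and the cell satisfies (5). Otherwise, let $\tilde V_k:=V_k$. With $U_0:=\infty$, define

$$M_k:=\min\{U_{k-1},\tilde V_k\},\qquad H:=1+\sum_{k\in\mathcal K}M_k.$$

We claim that the cell has cost $H$. First, suppose that $t\ge\lceil m\rceil$. Let $k$ be the least positive integer with $U_k\le H$. Then $k\le\lceil m\rceil$, because $U_{\lceil m\rceil}\le1$. If $k\notin\mathcal K$, then $k\le s$ and $\tilde V_k\le1$. If $k\in\mathcal K$, then $U_{k-1}>H\ge M_k$, so $\tilde V_k=M_k\le H$. Lemma 2 or Lemma 3 now gives the claim. If $t<\lceil m\rceil$, use $k=1$ instead, for which $U_1\lesssim1$ and $\tilde V_1\le H$.

There are $O(\log^3n)$ cells, so the constant term of $H$ is negligible in (3). It remains to sum $M_k$ for each $k\in\mathcal K$.

*Summation.* Write $x:=x_k$. For every $Y>0$,

$$\sum_{t=1,2,4,\ldots}\min\{U_{k-1},\,Yt^{-(k-s)}\}\lesssim Y^{1-x}.\tag{11}$$

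For $k=1$, this is a geometric series. For $k\ge2$, the first expression increases geometrically and the second decreases geometrically. They cross at $t=Y^{1/(m+1-s)}$, where both equal $Y^{1-x}$.

Suppose that Lemma 3 is not used for $k$. Fix $b$ and $a/t=2^j$, and apply (11) with $Y=2^{-j(m-s)}b^{k-s}$. Since $m>s$ and $\rho_k>0$, the sums over $j\ge0$ and $b\le n$ are geometric. We obtain $\sum M_k\lesssim n^{\rho_k}$. This proves Theorem 1.

Now suppose that Lemma 3 is used for $k$. On the cells satisfying (5), we may divide $Y$ by $\gamma(b)^\ell$. These cells therefore contribute at most a constant times

$$\sum_b\left(\frac{b^{k-s}}{\gamma(b)^\ell}\right)^{1-x}=\Delta_{k,\ell}(d)\sum_b\left((b/d)^{k-s}\log^\ell(2d/b)\right)^{1-x}\lesssim\Delta_{k,\ell}(d),$$

where $b\le d$ runs over powers of two.

On the other cells, we use

$$M_k\le(t/a)^{(m-s)(1-x)}\,b^{\rho_k}\qquad\text{and}\qquad M_k\le(d/t)^{k-s}.$$

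For $k\ge2$, the first bound is $M_k\le U_{k-1}^xV_k^{1-x}$. The remaining assertions follow from $M_k\le V_k$.

If (5) fails, then $b<d^{1-\delta^2}$, or $t/a<d^{-\delta/2}$, or $t>d^{x+\delta/2}$. In each case, $M_k\le d^{\rho_k-\delta'}$ for a constant $\delta'>0$. These $O(\log^3d)$ cells are negligible, and $\sum M_k\lesssim\Delta_{k,\ell}(d)$.

In the asymmetric model, Lemma 3 is used for every $k\in\mathcal K$, which gives the stated upper bound. In the symmetric model with integer $m$, it is omitted only if $k=1$ or $\rho_k<\rho$. In the first case, $d^{\rho_1}=\Delta_{1,0}(d)$. In the second, $d^{\rho_k}$ is of lower order. This proves Theorem 2. ∎

### Proof of Proposition 1

*Upper bound.* Write $W=Q\,i^m$, where $Q(A,B):=|A\cup B|^{-\alpha\beta}(|A||B|)^{-\alpha/2}$. For $\lambda>0$, the function $e^{-\lambda|A\cup B|}=e^{-\lambda|A|}e^{-\lambda|B|}e^{\lambda i}$ is a kernel. If $\beta>0$, integration against $\lambda^{\alpha\beta-1}d\lambda$ shows that $|A\cup B|^{-\alpha\beta}$ is a kernel. Hence, $Q\,i^k$ is a kernel for every positive integer $k$ and every $\beta\ge0$. This settles the case $\theta=0$.

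Let $\theta>0$ and $k:=\lfloor m\rfloor$. The kernel $P:=\frac12Q\,(i^k+n^{\theta-1}i^{k+1})$ is at most $W$. For $i\ge1$,

$$W/P\le2\min\{i^\theta,(n/i)^{1-\theta}\}\le2n^{\theta(1-\theta)}.$$

*Lower bound.* Let a kernel $P$ satisfy (1), let $n$ be large, and put $a:=\lfloor n/4\rfloor$. Identify each $\omega\in[4]^a$ with its graph in $[a]\times[4]$. Choose $\omega$ uniformly. Form $\omega'$ by keeping each coordinate independently with probability $\lambda$ and otherwise changing it to a uniformly chosen different value.

The one-coordinate transition matrix acts as $1$ on constants and as $(4\lambda-1)/3$ on their orthogonal complement. Expanding a feature map of $P$ in a product eigenbasis gives

$$\Phi(\lambda):=\mathbb E\,P(\omega,\omega')=\sum_rc_r\left(\frac{4\lambda-1}3\right)^r,\qquad c_r\ge0,\qquad\sum_rc_r=\Phi(1)\le1.$$

On $[0,1/2]$, we have $|4\lambda-1|/3\le1/3$, so $|\Phi^{(k+1)}|\lesssim1$ there. Moreover, (8) holds with $p(i)$ the mean of $P$ over pairs with overlap $i$, and $p(i)\lesssim(i/a)^m$. At $\lambda:=a^{-\theta}$, Taylor's theorem gives

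$$\Phi(\lambda)\lesssim a^{-m}(a\lambda)^k+\lambda^{k+1}=2\lambda^{k+1}.$$

On the other hand, Jensen's inequality gives $\Phi(\lambda)\gtrsim\mathbb E[(i/a)^m]/D\ge\lambda^m/D$. Therefore, $D\gtrsim\lambda^{\theta-1}=a^{\theta(1-\theta)}$. ∎
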